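# A Mountain Pass Lemma without continuous derivatives and the uniqueness of constrained minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Mascarenhas proved an alternative for the uniqueness of local minimizers of a function bounded below on a connected feasible region. He assumed continuously differentiable data, Robinson's constraint qualification and the Palais–Smale condition. We show that the objective function only needs to be Fréchet differentiable, and that a local error bound can replace Robinson's qualification. For $C^2$ constraints satisfying Abadie's condition, an error bound with any exponent above $1/2$ suffices, and the exponent $1/2$ does not. These results follow from a Connection Lemma for continuous functions on complete metric spaces, under a Palais–Smale condition strictly weaker than the one based on the weak slope. The same argument yields Palais–Smale sequences at the mountain pass level for Fréchet differentiable functions on Banach spaces, and for lower semicontinuous, geodesically $\lambda$-convex functions on complete metric spaces.

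## 1. Introduction

Let $X$ and $Y$ be Banach spaces and let $C\subset X$ and $G\subset Y$ be closed and convex. Given $f:X\to\mathbb R$ and $g:X\to Y$, we ask when the problem

$$\min f(x)\qquad\text{subject to}\qquad x\in C,\quad g(x)\in G \tag{1.1}$$

has only one local minimizer. We write $F=C\cap g^{-1}(G)$ and

$$f_{<c}=\{x\in F: f(x)<c\},\qquad f_{\le c}=\{x\in F: f(x)\le c\}.$$

Mascarenhas [17], building on work of Hofer [14], Pucci and Serrin [20] and Ghoussoub and Preiss [12], reduced this question to the connectedness of these level sets. His Connection Lemma says that, under a Palais–Smale condition, separate parts of $f_{<c}$ can merge only at a Connection Point or along a Bridge of local minimizers. From it he deduced the Connectedness Alternative, which lists the obstructions to uniqueness [17, theorem 3.4]. We recall these notions in section 2.

That theorem requires continuous derivatives and Robinson's constraint qualification. Both are used to build continuous deformations of $F$ along which $f$ decreases. Our proofs use no such deformations, and this allows us to weaken both hypotheses.

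**Theorem 1.1** *Suppose that $g$ is $C^1$, that $F$ is nonempty and connected, and that for each $x\in F$ there is $\rho>0$ such that*

$$\operatorname{dist}(y,F)\le\rho\operatorname{dist}(g(y),G)\qquad\text{for all } y\in C \text{ near } x. \tag{1.2}$$

*If $f$ is Fréchet differentiable at each point of $F$ and bounded below on $F$, and problem (1.1) satisfies the Palais–Smale condition at every level, then $f$ restricted to $F$ satisfies the Connectedness Alternative.* □

Robinson's qualification implies the error bound (1.2), see [21]. The converse is false: for instance, (1.2) survives when an equation is repeated or is written as two inequalities.

Dropping the continuity of $df$ also has a consequence for problems without constraints.

**Theorem 1.2** *Let $X$ be a Banach space, let $f:X\to\mathbb R$ be Fréchet differentiable at every point, and let $c$ be the infimum of $\max f\circ\gamma$ over the paths $\gamma$ joining two given points $u$ and $v$. If $c>\max\{f(u),f(v)\}$, then there is a sequence with $f(x_n)\to c$ and $\|df(x_n)\|\to0$.* □

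Theorem 1.2 is false for continuous Gâteaux differentiable functions, even in the plane. Its conclusion cannot be improved to the existence of a critical point, even under the Palais–Smale condition. Section 2 gives the examples.

Ambrosetti and Rabinowitz [1] proved the Mountain Pass Lemma for $C^1$ functions. The version in [12] allows Gâteaux derivatives that are norm to weak\* continuous. The nonsmooth versions replace $\|df\|$ by a quantity built from Clarke's gradient [7] or by the weak slope [8], [10], [15]. For a differentiable function these quantities may vanish where $df$ does not. We know of no earlier proof of theorem 1.2.

Our method also applies to lower semicontinuous functions. Here the closest results are those of Szulkin [22], for sums of a convex function and a $C^1$ function, and of Gvalani and Schlichting [13], for $\lambda$-convex functions on the Wasserstein space of a Riemannian manifold. We obtain Palais–Smale sequences when the smooth summand is merely differentiable, and we treat $\lambda$-convex functions on every complete metric space. Other recent work goes in different directions: [4] assumes compact level sets, [23] studies invex functions on $\mathbb R^n$, and [5] obtains second order information from additional smoothness.

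All our results come from one argument. Given two parts of a level set, consider the points that can descend at a prescribed rate towards each of them. The closures of these two sets meet in a *ridge*. We apply Ekeland's principle [11] to $f$ on the ridge, and at the resulting point the cone of descent is disconnected. Since this is a statement about one point, hypotheses that hold at each point separately are enough to contradict it.

Minimizing on the boundary of a basin of attraction is a familiar device when there is a continuous flow, see [16]. Our descent paths are neither unique nor continuous in their starting point, and the argument is closer to Newman's lemma [18], in which a minimal element with two normal forms contradicts local confluence. We also use the maximal partitions of [17] and the idea, from [12], of locating almost critical points near a separating set.

The sections go from the particular to the general. Section 2 treats problem (1.1), section 3 treats lower semicontinuous functions, and section 4 contains the new Connection Lemma. All proofs are in section 5.

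## 2. Uniqueness of local minimizers in Banach spaces

We begin with the vocabulary of [17], for a continuous real function $f$ on a metric space $F$. A *partition* of a set is a decomposition into two disjoint nonempty parts. It is *open* or *closed* if both parts are. A partition $A_1\cup A_2$ *extends* to a larger set if that set has an open partition $A_1'\cup A_2'$ with $A_i\subset A_i'$. The empty set counts as connected.

**Definition 2.1** *Let $f_{<c}=A_1\cup A_2$ be an open partition. The elements of $\overline A_1\cap\overline A_2$ are Connection Points at level $c$. If this intersection is empty and there is no closed partition $f_{\le c}=U_1\cup U_2$ with $A_i\subset U_i$, then $f_{\le c}\setminus(\overline A_1\cup\overline A_2)$ is a Bridge at level $c$.*

*A Plateau at level $c$ is a connected set of local minimizers with value $c$ whose closure has more than one point. It is a Terrace if its closure meets $\overline{f_{<c}}$.* □

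The set of local minimizers with value $c$ is

$$M_c=f_{\le c}\setminus\overline{f_{<c}}. \tag{2.1}$$

In particular, a Bridge is a nonempty set of local minimizers.

**Definition 2.2** *The function $f$ satisfies the Connectedness Alternative if it has a global minimizer $z$ and at least one of the following holds.*

*(i) There is no other local minimizer.*

*(ii) There is a Connection Point.*

*(iii) There is a Bridge.*

*(iv) All the sets $f_{<c}$ and $f_{\le c}$ are connected and there are local minimizers $w\ne z$. For each of them, either $f(w)>f(z)$ and $w$ lies in a Terrace, or $f(w)=f(z)$ and $f^{-1}(f(z))$ is a Plateau.* □

We return to problem (1.1), with $g$ of class $C^1$. Let $T_C$ and $T_G$ be the tangent cones of convex analysis. For $x\in F$ put

$$\mathcal L(x)=\{d\in T_C(x): dg(x)d\in T_G(g(x))\},\qquad \operatorname{cd}f(x)=\sup\{-df(x)d: d\in\mathcal L(x),\ \|d\|\le1\}.$$

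This is the constrained derivative of [17], with the supremum taken over the unit ball as in the proof of lemma 3.1 there. We call $x$ *stationary* if $\operatorname{cd}f(x)=0$. *Abadie's condition* holds at $x$ if $\liminf_{t\downarrow0}\operatorname{dist}(x+td,F)/t=0$ for all $d\in\mathcal L(x)$.

**Definition 2.3** *A Palais–Smale sequence at level $c\in\mathbb R$ is a sequence in $F$ with $f(x_n)\to c$ and $\operatorname{cd}f(x_n)\to0$. The Palais–Smale condition holds at level $c$ if each such sequence has a convergent subsequence.* □

**Definition 2.4** *An error bound with exponent $\theta\in(0,1]$ holds at $x\in F$ if, for some $\rho$, we have $\operatorname{dist}(y,F)\le\rho\operatorname{dist}(g(y),G)^\theta$ for all $y\in C$ near $x$. The point $x$ is qualified if one of the following holds.*

*(Q1) There is an error bound with exponent $1$ at $x$.*

*(Q2) The derivative $dg$ is $\alpha$-Hölder near $x$ for some $\alpha\in(0,1]$, there is an error bound with exponent $\theta>1/(1+\alpha)$ at $x$, and Abadie's condition holds at $x$.* □

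For finitely many equations and inequalities, with $C=X$, the last requirement in (Q2) follows from the other two. Indeed, in that case $\operatorname{dist}(g(x+td),G)=O(t^{1+\alpha})$ for $d\in\mathcal L(x)$. Qualification enters our proofs only through the next lemma, whose conclusion is close to the subsmoothness of [3].

**Lemma 2.1** *If $x\in F$ is qualified, then Abadie's condition holds at $x$. Moreover, for each $\eta>0$ there is a neighborhood $N$ of $x$ such that any $y,z\in F\cap N$ are joined by a path $\gamma:[0,1]\to F$ with*

$$\|\gamma(t)-y-t(z-y)\|\le\eta\,t\,\|z-y\|\qquad\text{for } t\in[0,1]. \tag{2.2}$$

□

The following theorem contains theorem 1.1. Minimizers and Connection Points refer to the restriction of $f$ to $F$.

**Theorem 2.1** *Suppose that $g$ is $C^1$, that $F$ is nonempty and all its points are qualified, and that $f$ is Fréchet differentiable at each point of $F$.*

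*(a) Every Connection Point is the limit of a Palais–Smale sequence. If $f$ is $C^1$, then every Connection Point is stationary.*

*(b) If $F$ is connected, $f$ is bounded below on $F$ and the Palais–Smale condition holds at every level, then the Connectedness Alternative holds.*

*(c) Suppose that $F$ is connected and every Palais–Smale sequence has a subsequence converging to a local minimizer. Then all the sets $f_{<c}$ and $f_{\le c}$ are connected, and the local minimizers are global and form a compact connected set. In particular, a strict local minimizer is the only local minimizer.*

*(d) The conclusions of (c) also hold if $F$ is connected, $f$ is $C^1$, the Palais–Smale condition holds at every level and every stationary point is a local minimizer.* □

Three examples show the limits of these results. In the first one, a differentiable function has a mountain pass and no critical point.

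**Example 2.1** On $\mathbb R^2$ let $f(0,0)=0$ and, elsewhere,

$$f(s,t)=t\,\frac{t^2-s^4}{t^2+s^4}.$$

Since $|f(s,t)-t|\le s^2$, the function is Fréchet differentiable everywhere, and $\partial_tf=1$ on the line $s=0$. For $s\ne0$ put $r=t/s^2$ and $\varphi(r)=r(r^2-1)/(r^2+1)$. Then

$$\partial_tf=\varphi'(r)=\frac{r^4+4r^2-1}{(r^2+1)^2},\qquad \partial_sf=2s\,(\varphi(r)-r\varphi'(r)).$$

The function $\varphi'$ tends to $1$ at infinity, and $\varphi\ne0$ at its two zeros. Hence every sequence along which $df\to0$ converges to the origin. So the Palais–Smale condition holds and there is no critical point.

The sign of $t$ gives an open partition of $f_{<0}$. Both parts accumulate at the origin, along the negative $t$ axis and along the parabola $t=s^2/2$. Thus the origin is a Connection Point, and theorem 1.2 applies with $u=(0,-1)$, $v=(1,1/2)$ and $c=0$. □

The second example shows that Gâteaux derivatives are not enough for theorem 1.2.

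**Example 2.2** Let $\psi\in C^\infty(\mathbb R)$ vanish outside $[1,4]$, with $\psi(2)>0>\psi(3)$, $\psi'<0$ on $(2,3)$ and $\psi'\ge0$ elsewhere. Define $f(s,t)=t$ for $s\le0$ and $f(s,t)=t+s\,\psi(t/s^2)$ for $s>0$. This function is continuous, and it is smooth away from the origin. On each line through the origin it equals $t$ near the origin, so it is Gâteaux differentiable everywhere.

Take $u=(0,-1)$ and $v=(s_0,3s_0^2)$ with $s_0>0$ small, so that $f(u)<0$ and $f(v)<0$. Every path from $u$ to $v$ crosses the line $t=0$, where $f=0$. On the path along the $t$ axis and the parabola $t=3s^2$ we have $f\le0$. Thus $c=0$.

Suppose that $f\to0$ and $df\to0$ along a sequence. For $s>0$ and $r=t/s^2$,

$$f=s\,(sr+\psi(r)),\qquad\partial_tf=1+\psi'(r)/s,\qquad\partial_sf=\psi(r)-2r\psi'(r).$$

Since $\partial_tf\to0$, eventually $s_n>0$ and $r_n\in[2,3]$, and $s_n$ is bounded. An accumulation point $(s,r)$ of $(s_n,r_n)$ satisfies $\psi'(r)=-s$, $\psi(r)=-2rs$ and $rs^2=0$. Hence $\psi(r)=\psi'(r)=0$, which is impossible on $[2,3]$. □

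The third example shows that the exponent $1/2$ cannot be allowed in (Q2), even for $C^\infty$ data.

**Example 2.3** Let $C=X=\mathbb R^2\times\ell^2$, with points $(s,t,z)$, and impose the single constraint $g=s^3-t^2\le0$. The distance to $F$ is at most $\max\{g,0\}^{1/2}$. Abadie's condition holds everywhere, because $dg\neq0$ when $(s,t)\ne(0,0)$ and every direction is tangent to $F$ when $(s,t)=(0,0)$. The set $F$ is the union of the closed convex sets $F_\pm=\{\pm t\ge\max\{s,0\}^{3/2}\}$. They meet in $\{s\le0,\ t=0\}$, so $F$ is connected.

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1/3,\infty)$ and $|\chi'|\le4$. Put $\beta(r)=(1-e^{-16r})/8$, $Q(z)=\sum_{n\ge1}(1-1/n)z_n^2$ and

$$f(s,t,z)=(s-1)^2+t^2+\|z\|^2-\chi(s)\beta(Q(z)).$$

This function is bounded below. At a point of $F_\pm$ with $s\le1/3$, take $d=(1,\pm\frac32\sqrt s,0)$ if $s>0$ and $g=0$, and $d=(1,0,0)$ otherwise. Then $d$ is tangent to $F_\pm$, $\|d\|\le2$ and $df\,d\le-\frac43+\frac13+\frac12=-\frac12$. So $\operatorname{cd}f\ge1/4$ at these points, both for $F$ and for $F_\pm$.

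For $s>1/3$ the function $f$ is the squared distance to $(1,0,0)$. The nearest point of $F_\pm$ is $p_\pm=(s_*,\pm s_*^{3/2},0)$, with $s_*=(\sqrt7-1)/3>1/3$ and $f(p_\pm)\le3/8$. Strong convexity gives $\|x-p_\pm\|\le\operatorname{cd}f(x)$ for $x\in F_\pm$ with $s>1/3$. Therefore the Palais–Smale condition holds on $F$ at every level, and the only stationary points are the strict local minimizers $p_+$ and $p_-$. By theorem 2.1(c), applied with $C=F_\pm$ and a trivial constraint, the level sets of $f$ on each $F_\pm$ are connected.

Let $m=\min_{r\ge0}(r-\beta(r))$, which lies in $(-1/8,0)$. The infimum of $f$ on $F_+\cap F_-$ is $1+m$. It is not attained, because $Q(z)<\|z\|^2$ for $z\ne0$. Hence $f_{<c}$ is connected for $c>1+m$. For $f(p_\pm)<c\le1+m$ it has exactly two components, and they lie in the disjoint closed sets $f_{\le c}\cap F_\pm$. For smaller $c$ it is empty. There is no Connection Point and no Bridge, and all four cases of the Connectedness Alternative fail. □

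## 3. Lower semicontinuous functions

Let $(F,d)$ be a metric space and $f:F\to\mathbb R\cup\{+\infty\}$, and let $\operatorname{dom}f$ be the set where $f$ is finite. The *strong slope* [9] of $f$ at $x\in\operatorname{dom}f$ is

$$|\nabla f|(x)=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{d(x,y)},$$

with the value $0$ at isolated points. It equals $\|df(x)\|$ for a Fréchet differentiable function on a Banach space. In general it does not detect mountain passes, as $f(x)=-|x|$ on $\mathbb R$ shows. It does detect them under the following condition, a pointwise metric variant of the approximate convexity of [19].

**Definition 3.1** *Let $L\ge1$. The function $f$ is $L$-nearly convex at $x\in\operatorname{dom}f$ if for each $\varepsilon>0$ there is a neighborhood $N$ of $x$ such that any $y,z\in N\cap\operatorname{dom}f$ are joined by a path $\gamma:[0,1]\to F$ whose points $w=\gamma(t)$ satisfy*

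$$d(x,w)\le L\,m_t\qquad\text{and}\qquad f(w)\le(1-t)f(y)+tf(z)+\varepsilon\,m_t, \tag{3.1}$$

*where $m_t=(1-t)\,d(x,y)+t\,d(x,z)$.* □

Given $\lambda\in\mathbb R$, we call $f$ *$\lambda$-convex*, as in [2], if any $y,z\in\operatorname{dom}f$ are joined by at least one constant speed minimizing geodesic $\gamma$ with

$$f(\gamma(t))\le(1-t)f(y)+tf(z)-\tfrac\lambda2\,t(1-t)\,d(y,z)^2. \tag{3.2}$$

The geodesic need not be unique or depend continuously on its ends.

**Lemma 3.1** *On a Banach space, the sum of a Fréchet differentiable function and a convex function is $1$-nearly convex at each point of its domain. On a metric space, a $\lambda$-convex function is $3$-nearly convex at each point of its domain.* □

**Theorem 3.1** *Let $F$ be a complete metric space and $L\geq 1$. Let $f:F\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and $L$-nearly convex at every point of its nonempty domain.*

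*(a) Let $c$ be the infimum of $\sup f\circ\gamma$ over the paths $\gamma$ joining $u$ to $v$. If $\max\{f(u),f(v)\}<c<\infty$, then there is a sequence with*

$$f(x_n)\to c\qquad\text{and}\qquad|\nabla f|(x_n)\to0. \tag{3.3}$$

*(b) Suppose that $\operatorname{dom}f$ is connected and that, for every $c\in\mathbb R$, each sequence satisfying (3.3) has a subsequence converging to a local minimizer with value $c$. Then the local minimizers are global and form a compact connected set.* □

**Corollary 3.1** *Let $f$ be lower semicontinuous and $\lambda$-convex on a complete metric space, with nonempty domain. Suppose that for every $c\in\mathbb R$ each sequence satisfying (3.3) has a convergent subsequence. Then every level $c$ as in theorem 3.1(a) contains a point with $|\nabla f|=0$. If all points with $|\nabla f|=0$ are local minimizers, then they are global minimizers and form a compact connected set.* □

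## 4. The Connection Lemma in complete metric spaces

In this section $F$ is a metric space and $f:F\to\mathbb R$ is continuous. The Connection Lemma of [17] uses the *weak slope* $|df|(x)$ of [10], [15]. This is the supremum of the $\sigma\ge0$ for which there are a neighborhood $N$ of $x$, a number $\delta>0$ and a continuous map $H:N\times[0,\delta]\to F$ with

$$d(H(y,t),y)\le t\qquad\text{and}\qquad f(H(y,t))\le f(y)-\sigma t. \tag{4.1}$$

We replace it by a quantity which depends only on the open and closed *cones of descent* with vertex $x$,

$$K_\sigma(x)=\{y: f(y)+\sigma d(x,y)<f(x)\},\qquad K_\sigma[x]=\{y: f(y)+\sigma d(x,y)\le f(x)\}.$$

Fix a number $\kappa\in(0,1)$. The theorems of this section hold for every choice of $\kappa$.

**Definition 4.1** *The connection slope $\operatorname{cs}f(x)$ is the supremum of the $s\ge0$ such that both conditions below hold for every $\sigma\in(0,s)$.*

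*(C1) There is a nonconstant path in $K_\sigma[x]$ starting at $x$.*

*(C2) There is no open partition $K_{\kappa\sigma}(x)=V_1\cup V_2$ such that $x$ lies in the closure of both $V_1\cap K_\sigma(x)$ and $V_2\cap K_\sigma(x)$.*

*A cs-sequence at level $c\in\mathbb R$ is a sequence with $f(x_n)\to c$ and $\operatorname{cs}f(x_n)\to0$.* □

The strong slope asks whether the cone is nonempty near its vertex. The connection slope asks, roughly, whether it is also in one piece there.

**Lemma 4.1** *At every point, $|df|(x)\le\operatorname{cs}f(x)\le|\nabla f|(x)$.* □

**Lemma 4.2** *Let $L\ge1$ and $\kappa<1/L$. Suppose that for each $\varepsilon>0$ any two points $y,z$ close enough to $x$ are joined by a path each of whose points $w$ satisfies (3.1) for some $t\in[0,1]$. Then $\operatorname{cs}f(x)\ge|\nabla f|(x)/L$. In particular, this holds if $f$ is $L$-nearly convex at $x$.* □

The next lemma takes the place of the deformation lemma.

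**Lemma 4.3** *Let $F$ be complete. If a closed partition of $f_{\le c}$ extends to no set $f_{<c+h}$ with $h>0$, then there is a cs-sequence at level $c$ without accumulation points.* □

Part (c) of the following theorem is our Connection Lemma.

**Theorem 4.1** *Let $F$ be a complete metric space and let $f:F\to\mathbb R$ be continuous.*

*(a) Every Connection Point is the limit of a cs-sequence.*

*(b) Suppose that an open partition of $f_{<c}$ extends to no set $f_{<c+h}$ with $h>0$. Then at level $c$ there is a Connection Point, a Bridge or a cs-sequence without accumulation points. In all three cases there is a cs-sequence at level $c$.*

*(c) Suppose that $a<b\le+\infty$, that $f_{<a}$ is disconnected and that $f_{<b}$ is connected. If every cs-sequence at a level in $[a,b)$ has an accumulation point, then there is a Connection Point or a Bridge at a level in $[a,b)$.* □

**Theorem 4.2** *Let $F$ be a nonempty, connected, complete metric space and let $f:F\to\mathbb R$ be continuous.*

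*(a) If $f$ is bounded below and every cs-sequence has an accumulation point, then $f$ satisfies the Connectedness Alternative.*

*(b) If every cs-sequence has a subsequence converging to a local minimizer, then all the sets $f_{<c}$ and $f_{\le c}$ are connected, and the local minimizers are global and form a compact connected set.* □

By lemma 4.1, theorem 4.1(c) contains the Connection Lemma [17, lemma 4.3]. The next example shows that its compactness hypothesis is strictly weaker, and that the connection slope admits no deformation lemma.

**Example 4.1** Glue infinitely many unit spheres $S^2$ at their south poles. Let $o$ be the common point, give the union $F$ its length metric and put $f=d(o,\cdot)$. The strong slope is $1$ on $F\setminus\{o\}$. Away from the poles $f$ is smooth, and short geodesics show that it is $3$-nearly convex. At a north pole, linear interpolation of polar coordinates gives (3.1) with $L=1$. So for $\kappa<1/3$ we have $\operatorname{cs}f\ge1/3$ on $F\setminus\{o\}$, and every cs-sequence converges.

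However, $|df|=0$ at each north pole. Otherwise, for small $t>0$, the map $H(\cdot,t)$ in (4.1) would move the points of a fixed disc around the pole by at most $t$ and would omit the pole, contrary to degree theory. Thus the Palais–Smale condition for the weak slope fails at level $\pi$. Moreover, there is no cs-sequence at this level, and yet $f_{\le\pi}$ cannot be deformed into the contractible set $f_{<\pi}$. □

## 5. Proofs

Subsection 5.$k$ contains the proofs for section $k$, with theorems before lemmas. Each subsection relies only on itself and on the later ones. The main argument is in subsection 5.4, which can be read first.

### 5.1 Proofs for section 1

**Proof of theorem 1.1.** Condition (1.2) is (Q1), so this is a case of theorem 2.1(b). □

**Proof of theorem 1.2.** The function $f$ is continuous, so $c$ is finite. Apply lemma 3.1 and theorem 3.1(a), and recall that $|\nabla f|=\|df\|$. □

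### 5.2 Proofs for section 2

**Proof of theorem 2.1.** The set $F$ is closed, hence complete, and $f$ is continuous on it. All slopes refer to the restriction of $f$ to $F$, and we take $\kappa=1/3$.

We first show that $f$ is $2$-nearly convex at each $x\in F$. Condition (3.1) is unchanged when the path is reversed, so we may assume that $\|y-x\|\le\|z-x\|$. Then $t\|z-y\|\le2m_t$. For $\eta\le1/2$, the path of lemma 2.1 satisfies

$$\|\gamma(t)-(1-t)y-tz\|\le2\eta\,m_t\qquad\text{and}\qquad\|\gamma(t)-x\|\le2m_t.$$

Expanding $f(\gamma(t))$, $f(y)$ and $f(z)$ around $x$ gives

$$f(\gamma(t))-(1-t)f(y)-tf(z)\le\big(2\eta\|df(x)\|+o(1)\big)\,m_t$$

as $y,z\to x$, uniformly in $t$. Since $\eta$ can be arbitrarily small, (3.1) follows.

Abadie's condition gives $\operatorname{cd}f\le|\nabla f|$. With lemma 4.2 we obtain

$$\operatorname{cd}f\le|\nabla f|\le2\operatorname{cs}f. \tag{5.1}$$

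So every cs-sequence is a Palais–Smale sequence. The first claim of (a) now follows from theorem 4.1(a), and (b) and (c) follow from theorem 4.2.

For the second claim of (a) and for (d), it suffices to show that the limit of a convergent cs-sequence is stationary when $f$ is $C^1$. By (5.1), it is enough to prove that $s=|\nabla f|(x)>0$ implies $|\nabla f|\ge s/8$ near $x$.

Choose $\eta\in(0,1)$ with $\eta(\|df(x)\|+2)\le s/4$. Let $N$ be an open ball around $x$ to which lemma 2.1 applies and on which $\|df-df(x)\|\le\eta$. There is $z\in F\cap N$ such that

$$df(x)(z-y)<-\tfrac s2\|z-y\|$$

holds for $y=x$, and hence for all $y\in F$ near $x$. Along the path (2.2) from such a $y$ to $z$ we have, for small $t>0$,

$$f(\gamma(t))-f(y)\le\big(-\tfrac s2+\eta\|df(x)\|+2\eta\big)\,t\|z-y\|\le-\tfrac s8\|\gamma(t)-y\|.$$

Since $\gamma(t)\ne y$, this gives $|\nabla f|(y)\ge s/8$. □

**Proof of lemma 2.1.** Abadie's condition is part of (Q2). Assume (Q1) and let $d\in\mathcal L(x)$. By the convexity of $C$ and $G$ there are points $x_t=x+td+o(t)$ in $C$ with $\operatorname{dist}(g(x_t),G)=o(t)$. The error bound gives $\operatorname{dist}(x+td,F)=o(t)$, as required.

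Now fix $\eta\in(0,1/4]$ and write $D=\|z-y\|$. We may assume that $D>0$. We claim that, for $y,z\in F$ close enough to $x$, there are points $\mu(y,z)\in F$ and $w_0=z,w_1,w_2,\ldots\in F$ with

$$\Big\|\mu(y,z)-\frac{y+z}2\Big\|\le\eta D,\qquad\|w_k-y-2^{-k}(z-y)\|\le\eta\,2^{-k}D. \tag{5.2}$$

Assume (Q1). The point $y_t=y+t(z-y)$ lies in $C$, and $(1-t)g(y)+tg(z)$ lies in $G$. Since $dg$ is continuous, both brackets in

$$g(y_t)-(1-t)g(y)-tg(z)=\big[g(y_t)-g(y)-dg(x)(y_t-y)\big]-t\big[g(z)-g(y)-dg(x)(z-y)\big]$$

contribute $o(1)\,tD$ as $y,z\to x$, uniformly in $t$. Thus $\operatorname{dist}(y_t,F)=o(1)\,tD$, which gives (5.2).

Assume (Q2) and put $\nu=\theta(1+\alpha)-1>0$. The distance from $g((y+z)/2)$ to $(g(y)+g(z))/2\in G$ is $O(D^{1+\alpha})$. So there is a constant $M$ such that $\mu(y,z)\in F$ can be chosen within $MD^{1+\nu}$ of $(y+z)/2$. This gives the first bound in (5.2). Define $w_{k+1}=\mu(y,w_k)$ and $v_k=2^k(w_k-y)$. Then

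$$\|v_{k+1}-v_k\|\le2M\,2^{-k\nu}\|v_k\|^{1+\nu}.$$

If $D$ is so small that $2M(2D)^{1+\nu}/(1-2^{-\nu})\le\eta D$, induction gives $\|v_k-v_0\|\le\eta D$ for all $k$. In particular the points $w_k$ stay near $x$, and the second bound holds.

Next we insert approximate midpoints repeatedly, as in Menger's construction of geodesics. Start with the affine path between two points $p,q\in F$ near $x$. At each stage replace every edge $[p',q']$ by two edges through $\mu(p',q')$, each using half of its parameter interval. After $n$ stages the edges have length at most $(3/4)^n\|p-q\|$, and the next stage moves the path by at most $\eta(3/4)^n\|p-q\|$. So all vertices stay near $x$ and the paths converge uniformly. The limit lies in the closed set $F$ and is within $4\eta\|p-q\|$ of the affine path.

Define $\gamma$ on $[2^{-k-1},2^{-k}]$ as such a path from $w_{k+1}$ to $w_k$, and put $\gamma(0)=y$. By (5.2) we have $\|w_k-w_{k+1}\|\le2^{-k}D$. On that interval, therefore,

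$$\|\gamma(t)-y-t(z-y)\|\le5\eta\,2^{-k}D\le10\eta\,tD.$$

This proves continuity at $t=0$, and it proves (2.2) with $10\eta$ in place of $\eta$. □

### 5.3 Proofs for section 3

**Proof of theorem 3.1.** Following [9] and [10], we pass to the epigraph $E=\{(x,r)\in F\times\mathbb R: f(x)\le r\}$. It is complete for the metric $d_E((x,r),(y,s))=\max\{d(x,y),|r-s|\}$, and the height $e(x,r)=r$ is continuous on it.

Let $p=(x,r)\in E$ and $\varepsilon\in(0,1]$. Let $q=(y,s)$ and $q'=(z,s')$ be points of $E$ near $p$, and let $\gamma$ be the path of definition 3.1. Join $q$ to $q'$ by the path

$$t\mapsto\big(\gamma(t),\ (1-t)s+ts'+\varepsilon m_t\big),$$

completed by a vertical segment at each end. This path lies in $E$. Put $\tilde m_t=(1-t)d_E(p,q)+t\,d_E(p,q')$, so that $m_t\le\tilde m_t$. Each point $w$ of the path satisfies, for some $t$,

$$d_E(p,w)\le(L+1)\tilde m_t\qquad\text{and}\qquad e(w)\le(1-t)e(q)+te(q')+\varepsilon\tilde m_t.$$

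The first inequality shows that the path components of open subsets of $E$ are open. For $\kappa<1/(L+1)$, lemma 4.2 gives $\operatorname{cs}e\ge|\nabla e|/(L+1)$.

If $r>f(x)$, then $|\nabla e|(x,r)=1$. If $r=f(x)$ and $0<\sigma<\min\{1,|\nabla f|(x)\}$, then $E$ contains points $(z,r-\sigma d(x,z))$ with $z\ne x$ arbitrarily close to $x$, so $|\nabla e|(x,r)\ge\sigma$. It follows that if $(x_n,r_n)$ is a cs-sequence for $e$ at level $c$, then $r_n=f(x_n)$ for large $n$ and $x_n$ satisfies (3.3).

(a) Let $A_1$ be the path component of $(u,f(u))$ in $e_{<c}$, and let $A_2=e_{<c}\setminus A_1$. Both sets are open. A path in $e_{<c}$ projects to a path on which $\sup f<c$, so $(v,f(v))\in A_2$. For each $h>0$ there is a path from $u$ to $v$ on which $\sup f<c+h$. Lifting it at constant height and adding vertical segments joins $A_1$ to $A_2$ inside $e_{<c+h}$. Hence the partition does not extend, and theorem 4.1(b) gives a cs-sequence for $e$ at level $c$.

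(b) Each vertical ray of $E$ lies in one path component. By definition 3.1, each $x\in\operatorname{dom}f$ is joined to every nearby point of $\operatorname{dom}f$ by a path on which $f$ is bounded above. So the path components of $E$ project to disjoint, relatively open subsets of $\operatorname{dom}f$, and $E$ is connected. If $x$ is a local minimizer of $f$, then $(x,f(x))$ is a local minimizer of $e$. Thus theorem 4.2(b) applies to $e$. Its conclusion passes to $f$, because the global minimizers of $e$ are the points $(x,f(x))$ with $x$ a global minimizer of $f$. □

**Proof of corollary 3.1.** By (3.2) the domain is connected. Letting $t\to0$ in (3.2) gives the standard inequality

$$f(z)\ge f(y)-|\nabla f|(y)\,d(y,z)+\tfrac\lambda2d(y,z)^2$$

whenever $|\nabla f|(y)$ is finite. If $x_n\to x$ satisfies (3.3), then taking $y=x_n$ yields $f(z)\ge c+\frac\lambda2d(x,z)^2$ for all $z$. Lower semicontinuity gives $f(x)\le c$. Hence $f(x)=c$ and $|\nabla f|(x)=0$. Now apply lemma 3.1 and theorem 3.1. □

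**Proof of lemma 3.1.** In a Banach space take $\gamma(t)=(1-t)y+tz$, so that $\|\gamma(t)-x\|\le m_t$. The convex summand contributes no error to (3.1). Expanding the differentiable summand around $x$ shows that it contributes $o(1)\,m_t$ as $y,z\to x$.

For a $\lambda$-convex function take the geodesic in (3.2) and put $D=d(y,z)$. The triangle inequality gives $t(1-t)D\le m_t$. Therefore

$$d(x,\gamma(t))\le(1-t)\big(d(x,y)+tD\big)+t\big(d(x,z)+(1-t)D\big)\le3m_t,$$

and the last term in (3.2) is at most $\frac12|\lambda|D\,m_t$ in absolute value. □

### 5.4 Proofs for section 4

In this subsection $F$ is complete, except in the proofs of lemmas 4.1 and 4.2. We use Ekeland's principle [11] in the following form. If $Z\subset F$ is closed, $f$ is bounded below on $Z$, $x_0\in Z$ and $\tau>0$, then there is $x\in Z\cap K_\tau[x_0]$ with $Z\cap K_\tau(x)=\emptyset$.

We first state two auxiliary lemmas, which are proved at the end. Given $c\in\mathbb R$ and $\sigma>0$, define the closed sets

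$$W_\sigma=\overline{\{x:\operatorname{cs}f(x)\le\sigma\}}\qquad\text{and}\qquad P=f_{\le c}\cup W_\sigma.$$

A *descent* from $y\notin P$ is a path in $K_\sigma[y]$ which starts at $y$ and meets $P$ exactly at its final time. The descent from $y\in P$ is the constant path.

**Lemma 5.1** *Every $y\in F$ has a descent. Every descent from $y$ stays within distance $\max\{f(y)-c,0\}/\sigma$ of $y$.* □

Suppose also that a closed partition $f_{\le c}=U_1\cup U_2$ is given. The function

$$\Delta(x)=\operatorname{dist}(x,U_1)-\operatorname{dist}(x,U_2)$$

is $2$-Lipschitz, negative on $U_1$ and positive on $U_2$. Let $S_1$ be the set of points having a descent that ends where $\Delta\le0$, and let $S_2$ be the set of points having a descent that ends where $\Delta\ge0$. Then $U_i\subset S_i$, and $F=S_1\cup S_2$ by lemma 5.1. The *ridge* is the set $Z=\overline S_1\cap\overline S_2$.

**Lemma 5.2** *Every $x\in Z$ satisfies*

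$$f(x)>c\qquad\text{and}\qquad|\Delta(x)|\le2(f(x)-c)/\sigma. \tag{5.3}$$

*For each $x_0\in Z$ there is $x\in Z\cap W_\sigma$ with $f(x)+\frac{\kappa\sigma}2\,d(x,x_0)\le f(x_0)$.* □

**Proof of theorem 4.1.** (a) Let $f_{<c_0}=A_1\cup A_2$ be an open partition and let $x_0\in\overline A_1\cap\overline A_2$, so that $f(x_0)=c_0$. It suffices to show that $x_0\in W_\sigma$ for every $\sigma>0$. Suppose instead that the closed ball of some radius $r>0$ around $x_0$ misses $W_\sigma$. Put

$$c=c_0-\kappa\sigma r/2\qquad\text{and}\qquad U_i=A_i\cap f_{\le c}.$$

The sets $U_1$ and $U_2$ are closed and disjoint, and their union is $f_{\le c}$.

Let $y\in A_i$ with $d(y,x_0)<r/2$. By lemma 5.1, a descent from $y$ stays in the ball, so it ends in $f_{\le c}$. It is a connected subset of $f_{<c_0}$, so it lies in $A_i$ and ends in $U_i$. Consequently both sets $U_i$ are nonempty and $x_0$ belongs to the ridge. Lemma 5.2 gives $x\in W_\sigma$ with $\frac{\kappa\sigma}2d(x,x_0)<c_0-c$. This means that $d(x,x_0)<r$, a contradiction.

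(b) If the partition has no Connection Point and no Bridge, then by definition 2.1 its parts lie in the two parts of a closed partition of $f_{\le c}$. That partition cannot extend to any $f_{<c+h}$ either, and lemma 4.3 applies.

For the last claim, a Connection Point gives a cs-sequence by (a). A Bridge contains a local minimizer, which gives a constant cs-sequence by lemma 4.1.

(c) We argue as in [17, lemma 6.7]. Consider the triples $(c,A_1,A_2)$ in which $c\in[a,b]$ and $f_{<c}=A_1\cup A_2$ is an open partition. Order them by the size of $c$ and the inclusion of the corresponding parts. There is a triple with $c=a$, and every nonempty chain has an upper bound, given by the supremum of the levels and the unions of the parts. By Zorn's lemma there is a maximal triple. It has $c<b$, because $f_{<b}$ is connected. By maximality its partition extends to no $f_{<c+h}$. Now (b) applies, and its third case is excluded by hypothesis. □

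**Proof of theorem 4.2.** In both parts every cs-sequence has an accumulation point. We use two consequences of this.

First, $\overline{M_c}$ is compact for every $c$, because every sequence in $M_c$ is a cs-sequence by lemma 4.1.

Second, if there is no Connection Point and no Bridge, then all level sets are connected. For the sets $f_{<c}$ this is theorem 4.1(c) with $b=+\infty$. A closed partition of $f_{\le c}$ could then extend to no $f_{<c+h}$, so lemma 4.3 shows that there is none.

(a) Ekeland's principle gives a minimizing sequence along which $|\nabla f|\to0$. It is a cs-sequence, so there is a global minimizer $z$. Suppose that (i), (ii) and (iii) in definition 2.2 fail. Then all level sets are connected. Let $w\ne z$ be a local minimizer and $c=f(w)$. If $c=f(z)$, then $f^{-1}(c)=f_{\le c}$ is a Plateau.

Assume that $c>f(z)$, and let $T$ be the component of $w$ in $M_c$. By (2.1), $M_c$ is relatively open in the closed set $f_{\le c}$. Since $\overline{M_c}$ is compact, $M_c$ is locally compact. If $\overline T$ missed $\overline{f_{<c}}$, then $\overline T\subset M_c$, so $T=\overline T$ would be compact. By the Šura-Bura theorem, a compact component of a locally compact Hausdorff space lies in a compact open subset of that space. This subset of $M_c$ would be nonempty, open and closed in $f_{\le c}$, and would not contain $z$. That contradicts the connectedness of $f_{\le c}$. So $\overline T$ meets $\overline{f_{<c}}$, necessarily at a point other than $w$, and $T$ is a Terrace. Thus (iv) holds.

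(b) A Connection Point is not a local minimizer, so by theorem 4.1(a) there is none. The hypothesis also makes each $M_c$ compact. If $f_{<c}=A_1\cup A_2$ is an open partition, then $\overline A_1\cup M_c$ and $\overline A_2$ form a closed partition of $f_{\le c}$. Hence there is no Bridge, and all level sets are connected.

Since $M_c$ is open and closed in $f_{\le c}$, it is either empty or equal to $f_{\le c}$. In the second case $f_{<c}=\emptyset$, and $M_c$ is the set of global minimizers, which is therefore compact and connected. □

**Proof of lemma 4.1.** If (C1) holds for $\sigma$, then $K_\sigma[x]$ contains points other than $x$ arbitrarily close to $x$. So $|\nabla f|(x)\ge\sigma$, which proves the second inequality.

For the first one, let $0<\sigma<|df|(x)$ and take $H$ as in (4.1). The path $H(x,\cdot)$ verifies (C1). Let $K_{\kappa\sigma}(x)=V_1\cup V_2$ be an open partition. The point $H(x,\delta)$ lies in $K_{\kappa\sigma}(x)$, say in $V_1$. Then $H(y,\delta)\in V_1$ for all $y$ near $x$. If such a $y$ belongs to $K_{\kappa\sigma}(x)$, then by (4.1) so does the whole path $H(y,\cdot)$, and hence $y\in V_1$. Therefore $x\notin\overline V_2$, and (C2) holds. □

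**Proof of lemma 4.2.** Let $0<\sigma<|\nabla f|(x)/L$. Choose $s$ with $L\sigma<s<|\nabla f|(x)$ and put $\varepsilon=s-L\sigma$. There are points $z\in K_s(x)$ arbitrarily close to $x$. Each point $w$ of the path from $y=x$ to such a $z$ satisfies

$$f(w)\le f(x)-(s-\varepsilon)m_t\le f(x)-\sigma d(x,w).$$

This proves (C1).

Now put $\varepsilon=(1-\kappa L)\sigma$. If $y,z\in K_\sigma(x)$ are close to $x$, then each point $w$ of the path between them satisfies

$$f(w)<f(x)-(\sigma-\varepsilon)m_t\le f(x)-\kappa\sigma d(x,w).$$

So the path lies in $K_{\kappa\sigma}(x)$, and no open partition of this set separates $y$ from $z$. This proves (C2). □

**Proof of lemma 4.3.** Take $\sigma=1/n$ and $h=1/n^2$, and form the ridge $Z$ of the given partition. The sets $\overline S_1$ and $\overline S_2$ cover $F$. If $Z$ missed $f_{<c+h}$, their intersections with $f_{<c+h}$ would form an open partition extending the given one. So there is $x_0\in Z$ with $f(x_0)<c+h$.

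By lemma 5.2 there is $x\in W_\sigma$ with $c<f(x)<c+h$ and $|\Delta(x)|<2h/\sigma$. These inequalities are strict, so the definition of $W_\sigma$ gives a point $x_n$ near $x$ with

$$c<f(x_n)<c+\frac1{n^2},\qquad\operatorname{cs}f(x_n)\le\frac1n,\qquad|\Delta(x_n)|<\frac2n.$$

This is a cs-sequence at level $c$. An accumulation point would be a zero of $\Delta$ in $f_{\le c}$, and there is no such zero. □

**Proof of lemma 5.1.** We may assume that $y\notin P$. Before its final time a descent lies where $f>c$, so $f\ge c$ on all of it. Since it lies in $K_\sigma[y]$, the bound on the distance follows.

For existence we use the iteration behind the ordering principle of [6]. Let $R(y)$ be the set of endpoints of paths in $K_\sigma[y]$ starting at $y$. If $y'\in R(y)$, then $K_\sigma[y']\subset K_\sigma[y]$, and hence $R(y')\subset R(y)$. It suffices to show that $R(y)$ meets $P$, because we can then stop a path at its first point in the closed set $P$.

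Suppose that $R(y)\cap P=\emptyset$, so that $f>c$ on $R(y)$. Starting from $y_0=y$, choose $y_{n+1}\in R(y_n)$ with

$$f(y_{n+1})\le\inf_{R(y_n)}f+2^{-n}.$$

Every $w\in R(y_{n+1})$ satisfies $\sigma d(y_{n+1},w)\le f(y_{n+1})-f(w)\le2^{-n}$. So the sets $R(y_n)$ are nested and their diameters tend to zero. In particular, $y_n$ converges to a point $y_\infty$.

A path in $K_\sigma[y_k]$ from $y_k$ to $y_{k+1}$ lies in $R(y_k)$. Concatenating these paths for $k\ge n$ and adding the endpoint $y_\infty$ therefore gives a continuous path. It lies in the closed set $K_\sigma[y_n]$, so $y_\infty\in R(y_n)$ for every $n$. It follows that $R(y_\infty)\subset\bigcap_nR(y_n)=\{y_\infty\}$. Thus (C1) fails at $y_\infty$ for this $\sigma$, and $\operatorname{cs}f(y_\infty)\le\sigma$. Hence $y_\infty\in R(y)\cap P$, a contradiction. □

**Proof of lemma 5.2.** By lemma 5.1 and the Lipschitz bound for $\Delta$, we have $\Delta\le2\max\{f-c,0\}/\sigma$ on $S_1$ and $-\Delta\le2\max\{f-c,0\}/\sigma$ on $S_2$. By continuity both inequalities hold on $Z$. Since $\Delta$ has no zero in $f_{\le c}$, they imply (5.3).

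Put $\tau=\kappa\sigma/2$. The ridge is closed and $f>c$ on it, so Ekeland's principle gives $x\in Z\cap K_\tau[x_0]$ with $Z\cap K_\tau(x)=\emptyset$. It remains to show that $x\in W_\sigma$. Suppose not. Since $f(x)>c$, we then have $x\notin P$.

The sets $V_i=K_\tau(x)\cap\overline S_i$ cover the open set $K_\tau(x)$ and are relatively closed in it. They are disjoint, because $K_\tau(x)$ misses $Z$. Hence they are open.

Let $i\in\{1,2\}$, and let $\rho>0$ be so small that the closed ball of radius $\rho$ around $x$ misses $P$. Since $x\in\overline S_i$, there is $y\in S_i$ with

$$|f(y)-f(x)|+\sigma d(x,y)<\sigma\rho/2.$$

Take a descent from $y$ which witnesses that $y\in S_i$. Its endpoint also belongs to $S_i$, by means of the constant descent. The descent starts inside the ball and ends outside it. Let $\Gamma$ be its part from the last time at which its distance to $x$ equals $\rho$. Every $w\in\Gamma$ has $d(x,w)\ge\rho$, and so

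$$f(w)\le f(y)-\sigma d(y,w)<f(x)+\frac{\sigma\rho}2-\sigma d(x,w)\le f(x)-\frac\sigma2\,d(x,w).$$

Thus $\Gamma\subset K_{\sigma/2}(x)\subset K_\tau(x)$. The set $\Gamma$ is connected and its endpoint lies in $V_i$, so $\Gamma\subset V_i$. Its initial point therefore belongs to $V_i\cap K_{\sigma/2}(x)$ and is at distance $\rho$ from $x$.

This holds for both values of $i$ and for all small $\rho$. Hence $V_1\cup V_2$ is an open partition of $K_{\kappa\sigma/2}(x)$ which violates (C2) for the value $\sigma/2$. So $\operatorname{cs}f(x)\le\sigma/2$ and $x\in W_\sigma$, a contradiction. □
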